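# Gaussian Approximation for the Sample Average Solution of Stochastic Discrete Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Purpose** - We approximate the sampling distribution of the decision selected by the sample average approximation among $m$ alternatives, where $m$ may be much larger than the sample size $n$.

**Design/methodology/approach** - We compare the selected decision with the minimizer of a Gaussian vector having the same mean and covariance as the sample averages. The replications are independent and identically distributed, and cost differences have sub-exponential tails. The optimum need not be unique and the covariance matrix may be singular.

**Findings** - We measure the distance between two decisions by the standard deviation of their cost difference. Up to tail and scale constants and powers of $\ln(mn)$, the Wasserstein error is at most $n^{-1/4}$. It is at most $n^{-1/2}$ if the standardized differences are uniformly sub-exponential. The total variation error is controlled by the margin of victory in the Gaussian problem. All three bounds are sharp up to logarithms. They also bound the expected error from using the sample covariance matrix in the Gaussian problem.

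**Research limitations/implications** - The powers of the logarithm are large and the constants are not computed.

**Practical implications** - If the standardized differences are uniformly sub-exponential, a solution that beats every rival in unadjusted $t$-tests can be reported as a confidence set. The loss of coverage is of order $n^{-1/2}$ up to logarithms.

**Originality/Value** - To our knowledge, these are the first approximations for the law of a minimizer with sharp rates in $n$, logarithmic dependence on $m$, and no restriction on the means or the correlations.

**Keywords:** Stochastic discrete optimization; Sample average approximation; Berry–Esseen bound; Nested logit; Confidence set

## 1 Introduction

The sample average approximation (SAA) of Kleywegt *et al.* (2002) selects, among $m$ decisions, the decision $\hat\imath$ with the smallest average cost over $n$ simulated scenarios. To quantify the uncertainty of this choice, one would like to know its sampling distribution. For smooth problems with a continuous parameter, asymptotic normality gives the answer. For a discrete parameter, the theory of Choirat and Seri (2012) gives large deviation rates in a fixed problem. These do not describe what happens when many alternatives are nearly optimal.

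Martinoli *et al.* (2026) address this gap with the Model Confidence Set of Hansen *et al.* (2011). They stress two difficulties: common random numbers produce arbitrary dependence across alternatives, and the sample covariance matrix is singular when $m\ge n$. They use shrinkage estimators, and study the error of the limiting distribution and the error from estimating the covariance matrix. Their coverage theory keeps $m$ fixed. Other confidence sets for large $m$ are given by Kim and Ramdas (2025).

In this paper, we bound both errors for the distribution of $\hat\imath$ itself. The bounds hold for every mean vector and covariance matrix, depend on $m$ through its logarithm, and have optimal exponents of $n$.

The closest results are those of Imaizumi and Otsu (2020) and Belloni *et al.* (2024). The former approximate the law of an M-estimator under a nondegeneracy condition on the covariance. The latter treat maximizers of discrete empirical processes under restrictions on the pairwise correlations. As far as we know, neither reaches the rate $n^{-1/2}$. We do not claim to improve their dependence on $\ln m$. For rectangles, the theory started by Chernozhukov *et al.* (2013) reaches the rate $n^{-1/2}$, up to logarithms, under nondegeneracy conditions (Chernozhukov *et al.*, 2023; Fang *et al.*, 2023). However, an event $\{\hat\imath\in A\}$ is a union of up to $m$ polyhedra, which can be arbitrarily thin. We show that this can make the approximation fail in total variation, while it remains valid in Wasserstein distance.

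The proof refines the combination of Lindeberg's method with a smooth maximum (Chatterjee, 2005; Chernozhukov *et al.*, 2013) in three ways. First, we smooth the minimizer with a nested logit model (McFadden, 1978) whose nests are the random partitions of Mendel and Naor (2007). Each pair of alternatives is thus smoothed at its own scale. Second, the derivatives of the choice probabilities are combinations of log-concave functions. This lets us bound Taylor remainders by telescoping sums rather than by third derivatives. Third, we prove a dilation inequality for the Gaussian measure of a polyhedron. It resembles the perimeter bound of Nazarov (2003), but is relative to the measure of the polyhedron.

Section 2 fixes the notation and Section 3 the framework. Section 4 states the results, and Section 5 shows that the rates are sharp. Section 6 concludes. All proofs are in Section 7.

## 2 Notation

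Vectors and matrices are in bold, and $\mathbf e_i$ is the $i$-th coordinate vector. The derivative of $h$ at $\mathbf y$ in the direction $\mathbf v$ is $Dh(\mathbf y)[\mathbf v]$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi:=1-\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We take $m,n\ge2$ and set
$$L:=\ln(mn).$$

For a metric $\rho$ on a finite set, $\bar\rho$ is its largest value. The Wasserstein distance $W_\rho(\mathsf P,\mathsf Q)$ is the minimum of $\mathbb E\rho(I,J)$ over all couplings of $I\sim\mathsf P$ and $J\sim\mathsf Q$. It is induced by the Kantorovich norm on vectors with zero sum, for which $\mathbf e_i-\mathbf e_j$ has norm $\rho(i,j)$. The discrete metric $\rho(i,j)=1\{i\ne j\}$ gives the total variation distance $\mathrm{TV}$.

## 3 The Context

### 3.1 Definitions

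The alternatives are $\mathcal M^0=\{1,\dots,m\}$. Alternative $i$ has a random cost $X(i)$ with mean $\mu_i$, and $\mathcal M^\star$ is the set of minimizers of $\mu_i$. We define
$$d(i,j):=\sqrt{\mathbb V[X(i)-X(j)]},\qquad \sigma:=\max_{i,j}d(i,j),\qquad d_{\min}:=\min_{i\ne j}d(i,j).$$
We use two assumptions.

**A1** The vectors $\mathbf x_1,\dots,\mathbf x_n$ are independent copies of $[X(i)]_i$, with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$, and $d_{\min}>0$.

**A2** There is a metric $b$ on $\mathcal M^0$ such that, for $i\ne j$,
$$\mathbb E\exp\left(\frac{|X(i)-X(j)-\mu_i+\mu_j|}{b(i,j)}\right)\le2 .$$

The condition $d_{\min}>0$ is harmless: if two costs differ by a constant, one of them can be discarded. Two cases of A2 are of special interest. The case $b=Bd$, for a number $B$, says that the standardized differences are uniformly sub-exponential. The case $b(i,j)=\bar b$ for all $i\neq j$ covers all bounded costs.

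### 3.2 Estimation

Let $\widehat{\boldsymbol\mu}$ be the sample mean and $\widehat{\boldsymbol\Sigma}_0$ the sample covariance matrix with divisor $n$. Ties are always broken in favor of the smallest index. The SAA solution is $\hat\imath:=\arg\min_i\widehat\mu_i$, and $\mathsf P$ is its law.

For a positive semidefinite matrix $\mathbf S$, let $\mathsf G(\mathbf S)$ be the law of the index of the smallest coordinate of a $\mathcal N(\boldsymbol\mu,\mathbf S/n)$ vector. If $\widetilde{\boldsymbol\mu}\sim\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma/n)$ has minimizer $\tilde\imath$, the *Gaussian margin* is
$$\Delta:=\min_{j\ne\tilde\imath}\frac{\sqrt n\,(\widetilde\mu_j-\widetilde\mu_{\tilde\imath})}{b(\tilde\imath,j)} .$$

## 4 The Distribution of the Solution

### 4.1 The Theory

The first result covers all events $\{\hat\imath\in A\}$ at once.

**Theorem 1.** *Under A1 and A2,*
$$\mathrm{TV}(\mathsf P,\mathsf G(\boldsymbol\Sigma))\le C\,\mathbb E\min\left\{1,\frac{L^{11}}{\sqrt n\,\Delta}\right\}+\frac{C}{(mn)^{10}} .$$

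Section 5 shows that the margin cannot be removed from this bound. However, very small margins occur mostly between alternatives that are close in the metric $d$. As a result, the margin disappears from the Wasserstein bounds.

**Theorem 2.** *Suppose that A1 holds.*

*(i) If A2 holds with $b=Bd$, then*
$$W_d(\mathsf P,\mathsf G(\boldsymbol\Sigma))\le \frac{CB\sigma L^{13}}{\sqrt n}.$$

*(ii) If A2 holds with $b(i,j)=\bar b$ for all $i\ne j$, then*
$$W_d(\mathsf P,\mathsf G(\boldsymbol\Sigma))\le \frac{C(\bar b\sigma)^{1/2}L^{6}}{n^{1/4}}.$$

We have $d_{\min}\mathrm{TV}\le W_d$, and the hypothesis of (ii) implies that of (i) with $B=\bar b/d_{\min}$. This gives the following result.

**Corollary 3.** *Under the hypotheses of Theorem 2 (i) and (ii), respectively, $\mathrm{TV}(\mathsf P,\mathsf G(\boldsymbol\Sigma))$ is at most*
$$\frac{CB\sigma L^{13}}{d_{\min}\sqrt n}\qquad\text{and}\qquad\frac{C\bar b\sigma L^{13}}{d_{\min}^2\sqrt n}.$$

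**Remark 4.** *The bounds in Theorem 2 and Corollary 3 do not involve $\boldsymbol\mu$, so they hold uniformly over ties and near ties. They do not involve the eigenvalues of $\boldsymbol\Sigma$ either.*

### 4.2 Error from Estimating the Covariance Matrix

The sample covariance matrix obeys the same bounds, even when its rank is much smaller than $m$.

**Theorem 5.** *Under their respective hypotheses, the bounds of Theorem 1 and Corollary 3 hold for $\mathbb E\,\mathrm{TV}(\mathsf G(\widehat{\boldsymbol\Sigma}_0),\mathsf G(\boldsymbol\Sigma))$, and those of Theorem 2 hold for $\mathbb E\,W_d(\mathsf G(\widehat{\boldsymbol\Sigma}_0),\mathsf G(\boldsymbol\Sigma))$.*

**Remark 6.** *Since $\widehat{\boldsymbol\Sigma}_0$ is translation invariant, the vector $\boldsymbol\mu$ in the definitions of $\mathsf G$ and $\Delta$ can be replaced here by any nonrandom vector. Selection probabilities under a hypothesized mean can therefore be simulated without shrinkage. The theorem does not allow one to replace $\boldsymbol\mu$ by $\widehat{\boldsymbol\mu}$.*

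### 4.3 A Confidence Set

For Gaussian data, the observed winner can be confirmed without a multiplicity correction. This goes back to Gutmann and Maymin (1987), and Sood (2025) proved it for an arbitrary known covariance matrix. Our method extends it to non-Gaussian costs with unknown covariance and large $m$.

Let $\widehat d(i,j)$ be computed from $\widehat{\boldsymbol\Sigma}_0$, and let $z_\alpha:=\Phi^{-1}(1-\alpha/2)$ for $\alpha\in(0,1)$. Set $\mathcal C:=\{\hat\imath\}$ if
$$\sqrt n\,(\widehat\mu_j-\widehat\mu_{\hat\imath})>z_\alpha\,\widehat d(\hat\imath,j)\qquad\text{for all }j\ne\hat\imath,$$
and $\mathcal C:=\mathcal M^0$ otherwise.

**Theorem 7.** *Under A1 and A2 with $b=Bd$, there is a constant $C_\alpha$ depending only on $\alpha$ such that*
$$\mathbb P\{\mathcal M^\star\subseteq\mathcal C\}\ge1-\alpha-\frac{C_\alpha BL^{11}}{\sqrt n}.$$

This is strong coverage in the terminology of Martinoli *et al.* (2026). The set can be intersected with any other strong confidence set, at the cost of adding the two error probabilities.

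## 5 Sharpness of the Rates

Both examples below are quadratic problems on the grid $\mathcal M^0=\delta\mathbb Z\cap[-1,1]$. In both, $1\le\sigma\le3$, $d_{\min}\ge\delta$ and $L\le C\ln n$.

**Proposition 8.** *The following hold for all sufficiently large even $n$.*

*(i) Let $\delta\le1/2$ be an odd multiple of $n^{-1/2}$, let $U$ be uniform on $\{-1,1\}$, and let*
$$X(v)=\frac{v^2}{2\sqrt n}-vU.$$
*Then A2 holds with $b=d/\ln2$, and*
$$\mathrm{TV}(\mathsf P,\mathsf G(\boldsymbol\Sigma))\ge\frac c{\delta\sqrt n},\qquad W_d(\mathsf P,\mathsf G(\boldsymbol\Sigma))\ge\frac c{\sqrt n}.$$
*The bound of Theorem 1 is at most $CL^{12}/(\delta\sqrt n)$.*

*(ii) Let $\delta=n^{-1/4}$. Let $U$ be standard normal, let $V$ be an independent Bernoulli variable with mean $1/(2n)$, and let*
$$X(v)=\frac{v^2}{2\sqrt n}-vU+\Big(V-\frac1{2n}\Big)1\{v/\delta\text{ is odd}\}.$$
*Then A2 holds with a constant $\bar b\le C$, and $W_d(\mathsf P,\mathsf G(\boldsymbol\Sigma))\ge cn^{-1/4}$.*

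Thus Theorem 1 and both parts of Theorem 2 are sharp up to logarithms. Taking $\delta=n^{-1/2}$ in (i) shows that the total variation error need not vanish.

## 6 Conclusions

Under sub-exponential tails, the first two moments of the costs determine the law of the SAA solution up to a Wasserstein error that is logarithmic in the number of alternatives. No curvature, uniqueness or correlation condition is needed. Approximation in total variation holds when the Gaussian margin is large compared with $L^{11}/\sqrt n$. Estimating the covariance matrix, without shrinkage, does not worsen these bounds. The optimal powers of the logarithm remain open.

## 7 Proofs

We set
$$\varepsilon:=n^{-1/2},\qquad\nu:=(mn)^{-20},\qquad\tau:=C_0\varepsilon L^9,\qquad\|\mathbf v\|:=\max_{i\ne j}\frac{|v_i-v_j|}{b(i,j)},$$
where $C_0$ is a large absolute constant.

We change signs and work with maxima. Let $i(\mathbf y)$ be the smallest index maximizing $y_i$. Put $\mathbf a:=-\sqrt n\boldsymbol\mu$ and $\boldsymbol\xi_j:=\boldsymbol\mu-\mathbf x_j$, and let $\boldsymbol\gamma_j$ be independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors. We treat two schemes together:

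- in the *sampling scheme*, $\theta_j=1$ and the $\sigma$-fields $\mathcal F_k$ are trivial;
- in the *multiplier scheme*, the $\theta_j$ are independent standard normal variables and $\mathcal F_k$ is generated by $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$.

All auxiliary variables are independent of each other and of the data. With $\boldsymbol\zeta_j:=\theta_j\boldsymbol\xi_j$, define
$$\mathbf y_k:=\mathbf a+\varepsilon\sum_{j\le k}\boldsymbol\zeta_j+\varepsilon\sum_{k<j\le n}\boldsymbol\gamma_j,\qquad \overline{\mathbb E}f:=\mathbb Ef(\mathbf y_0)+\frac1L\sum_{k=0}^{n-1}\frac{\mathbb Ef(\mathbf y_k)}{n-k}.$$
Then $\overline{\mathbb E}1\le3$ and $i(\mathbf y_0)\sim\mathsf G(\boldsymbol\Sigma)$. In the sampling scheme, $i(\mathbf y_n)=\hat\imath$.

By A2, $d\le\sqrt2\,b$ and $\mathbb P\{\|\boldsymbol\xi_k\|>s\}\le m^2e^{-s}$. Hence, for an absolute constant $K$, the event
$$\mathcal B_k:=\{\|\boldsymbol\xi_k\|>KL\}\cup\{\|\boldsymbol\zeta_k\|+\|\boldsymbol\gamma_k\|>KL^2\}$$
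satisfies
$$\mathbb E\big[(1+\|\boldsymbol\xi_k\|+\|\boldsymbol\zeta_k\|+\|\boldsymbol\gamma_k\|)^4\,1_{\mathcal B_k}\big]\le C\nu^3. \tag{1}$$
It follows that, if $\boldsymbol\eta$ is any of $\boldsymbol\xi_k,\boldsymbol\zeta_k,\boldsymbol\gamma_k$,
$$\mathbb E(\eta_i-\eta_j)^4\le C\big(L^2b(i,j)^2d(i,j)^2+\nu^3b(i,j)^4\big). \tag{2}$$

We start with the dilation inequality.

**Lemma 9.** *Let $\mathbf g$ be standard normal in $\mathbb R^N$. Let $A$ be an intersection of at most $M$ closed half-spaces, with $z:=\mathbb P\{\mathbf g\in A\}>0$. Then*
$$\mathbb E\big[(N-|\mathbf g|^2)1_A(\mathbf g)\big]\le Cz\ln^4(4M/z).$$

*Proof.* Put $\ell:=\ln(4M)$, $\kappa:=\ln(4M/z)$, $s:=1+1/(16\ell)$ and $s_0:=(1+1/s)/2$. The function $f(t):=\ln\mathbb P\{\mathbf g\in tA\}$ is nonpositive. It is concave on $t>0$, because Gaussian measure is log-concave. The left side of the claim is $zf'(1)$, and
$$f'(1)\le-f(s_0)/(1-s_0)\le -C\kappa f(s_0).$$
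It therefore suffices to prove that $f(s_0)\ge-C\kappa^3$.

First, we project $\mathbf g$ onto $A/s$. The projection lies in the relative interior of a face $F$. Let $E$ be the orthogonal complement of the direction space of $F$, let $J:=\dim E$, and let $\mathbf P_E$ be the orthogonal projector onto $E$. The residual is $\mathbf r=\mathbf P_E\mathbf g-\mathbf z_F$, where $\mathbf z_F$ is the single point of $\mathbf P_EF$. It is a Lipschitz function of $\mathbf g$ with divergence $J$ almost everywhere. Gaussian integration by parts gives $\mathbb EJ=\mathbb E\,\mathbf g'\mathbf r$, as in Meyer and Woodroofe (2000).

There are at most $M^J$ faces of codimension $J$. Thus the sum over all faces of $(4M)^{-J}\exp(|\mathbf P_E\mathbf g|^2/4)$ has expectation at most $\sum_J4^{-J}2^{J/2}\le2$. For the random face, Jensen's inequality yields
$$\mathbb E|\mathbf P_E\mathbf g|^2\le4\ell\,\mathbb EJ+3 .$$
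Let $R:=\mathbb E|\mathbf r|^2$. Since $\mathbf r\in E$, we have $(\mathbb EJ)^2\le(4\ell\,\mathbb EJ+3)R$, and so $\mathbb EJ\le4\ell R+1$.

The function $\psi(t):=\mathbb E\operatorname{dist}(t\mathbf g,A)^2$ is convex, with $\psi(s)=s^2R$ and $\psi'(s)=2s\,\mathbb EJ$. By Talagrand (1996), the quadratic transportation cost from the standard normal law is at most twice the relative entropy. Applied to the law of $\mathbf g$ given $A$, this gives $\psi(1)\le2\ln(1/z)$. Therefore
$$s^2R\le\psi(1)+(s-1)\psi'(s)\le2\kappa+\frac{sR}2+\frac14 .$$
We conclude that $R\le5\kappa$, $\mathbb EJ\le C\kappa^2$ and $\mathbb E|\mathbf z_F|^2\le C\kappa^3$.

Second, we fix one face. With probability at least $1/2$, $J\le C\kappa^2$ and $|\mathbf z_F|^2\le C\kappa^3$. At most $e^{C\kappa^3}$ faces satisfy these bounds, so one of them is hit with probability at least $e^{-C\kappa^3}$. Call it $F$. Its projection $F^\perp$ onto $E^\perp$ has Gaussian measure at least $e^{-C\kappa^3}$ in $E^\perp$.

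For $\mathbf y\in E^\perp$, let $A_{\mathbf y}\subseteq E$ be the section of $A$ at $\mathbf y$. The convex set $H$ of points whose section has Gaussian measure at least $z/2$ has itself measure at least $z/2$. By log-concavity, $(F^\perp+H)/2$ has measure at least $e^{-C\kappa^3}$.

Now $s_0A\supseteq(F+A)/2$. Over each point of $(F^\perp+H)/2$, the section of $s_0A$ thus contains a set $(\mathbf z_F+A_{\mathbf y})/2$ with $\mathbf y\in H$. By a change of variables, this set has measure at least $2^{-J}e^{-|\mathbf z_F|^2/4}z/2$. Fubini's theorem gives $f(s_0)\ge-C\kappa^3$. QED

We call a smooth function $p:\mathbb R^m\to(0,1]$ *regular* if:

- **(R1)** $p$ is log-concave;
- **(R2)** $|D\ln p(\mathbf y)[\mathbf v]|\le\ln(1/p(\mathbf y))\,\|\mathbf v\|/\tau$ for all $\mathbf y,\mathbf v$;
- **(R3)** $p(\mathbf y)=\mathbb P\{\mathbf y\in A\}$ for a random intersection $A$ of at most $3m$ closed half-spaces.

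Suppose that (R2) holds and $\|\mathbf v\|\le\tau/(80L)$. Integrating (R2) gives $|\ln p(\mathbf y+\mathbf v)-\ln p(\mathbf y)|\le1$ whenever $p(\mathbf y)\ge\nu^2$. Consequently, for every $\mathbf y$,
$$p(\mathbf y+\mathbf v)\le e\,(p(\mathbf y)+\nu^2). \tag{3}$$
We take $C_0\ge80K$, so that $\varepsilon(\|\boldsymbol\zeta_k\|+\|\boldsymbol\gamma_k\|)\le\tau/(80L)$ outside $\mathcal B_k$.

The next lemma is the main step. Its bound involves only the first derivative of the test function.

**Lemma 10.** *Let $h$ map $\mathbb R^m$ into a finite-dimensional space with norm $|\cdot|$. Suppose that*
$$Dh(\mathbf y)[\mathbf v]=\sum_\beta p_\beta(\mathbf y)\,\ell_\beta(\mathbf v)\,\mathbf w_\beta,$$
*where the sum is finite, each $p_\beta$ is regular, and each $\ell_\beta$ is linear with $|\ell_\beta(\mathbf v)|\le\|\mathbf v\|$. Then, in both schemes and for every $k_0\le n$,*
$$\mathbb E\big|\mathbb E[h(\mathbf y_{k_0})\mid\mathcal F_n]-\mathbb Eh(\mathbf y_0)\big|\le C\varepsilon L^8\sum_\beta|\mathbf w_\beta|\,(\overline{\mathbb E}p_\beta+\nu),$$
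*where $C$ does not depend on $C_0$.*

*Proof.* We fix $\beta$, drop it from the notation, and put $\Theta:=L^5(\overline{\mathbb E}p+\nu)$. Let $\mathbf y_k^-:=\mathbf y_k-\varepsilon\boldsymbol\zeta_k=\mathbf y_{k-1}-\varepsilon\boldsymbol\gamma_k$. The coefficient of $\mathbf w$ in $h(\mathbf y_k)-h(\mathbf y_{k-1})$ is
$$I_k:=\varepsilon\int_0^1\big[\ell(\boldsymbol\zeta_k)\,p(\mathbf y_k^-+s\varepsilon\boldsymbol\zeta_k)-\ell(\boldsymbol\gamma_k)\,p(\mathbf y_k^-+s\varepsilon\boldsymbol\gamma_k)\big]\,ds .$$
It suffices to show that $\mathbb E|\sum_{k\le k_0}\mathbb E[I_k\mid\mathcal F_n]|\le C\varepsilon L^3\Theta$. By (1) and (3),
$$\mathbb E|I_n|\le C\varepsilon L^2(\mathbb Ep(\mathbf y_{n-1})+\nu)\le C\varepsilon\Theta.$$

From now on $k<n$. Let $\mathbb E_k$ be the expectation given $(\boldsymbol\xi_j,\theta_j)_{j<k}$, and define
$$q(\mathbf v):=\mathbb E_kp(\mathbf y_k^-+\mathbf v),\qquad r(\mathbf v):=q(\mathbf v)-q(\mathbf 0)-Dq(\mathbf 0)[\mathbf v],\qquad\bar p_k:=\mathbb E_kp(\mathbf y_{k-1})+\nu .$$
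The function $q$ is log-concave by Prékopa (1973), and it satisfies (R2) by Jensen's inequality. By (1) and (3), $q(\mathbf 0)\le C\bar p_k$.

*First, we derive two Gaussian estimates.* Put $\mathbf z:=\mathbf a+\varepsilon\sum_{j<k}\boldsymbol\zeta_j$ and $t_k:=(n-k)/n$. For $\mathbf g$ standard normal in $\mathbb R^m$, put $f_t(\mathbf g):=p(\mathbf z+\sqrt t\,\boldsymbol\Sigma^{1/2}\mathbf g)$. Integration by parts gives $\sqrt{t_k}\,\boldsymbol\Sigma^{1/2}\nabla q(\mathbf 0)=\mathbb E_k[\mathbf gf_{t_k}(\mathbf g)]$.

The law with density $f_{t_k}/q(\mathbf 0)$ with respect to that of $\mathbf g$ has relative entropy at most $\ln(1/q(\mathbf 0))$. The squared norm of its mean is at most twice this entropy. Hence
$$\varepsilon^2\,\nabla q(\mathbf 0)'\boldsymbol\Sigma\nabla q(\mathbf 0)\le\frac{2q(\mathbf 0)^2\ln(1/q(\mathbf 0))}{n-k}. \tag{4}$$

Next, $z\ln^4(12m/z)\le CL^4(z+\nu^2)$ on $[0,1]$. By (R3) and Lemma 9,
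$$-\frac{d}{dt}\mathbb E_kf_t(\mathbf g)=\frac1{2t}\mathbb E_k\big[(m-|\mathbf g|^2)f_t(\mathbf g)\big]\le\frac{CL^4}{t}\big(\mathbb E_kf_t(\mathbf g)+\nu^2\big).$$
For $t_k\le t\le t_{k-1}$, (1) and (3) give $\mathbb E_kf_t(\mathbf g)\le C\bar p_k$. Integrating over this interval,
$$q(\mathbf 0)-\mathbb E_kp(\mathbf y_{k-1})\le\frac{CL^4\bar p_k}{n-k}. \tag{5}$$

*Second, we bound the remainders.* Suppose that $q(\mathbf 0)\ge\nu^2$ and $\|\mathbf v\|\le\tau/(80L)$. For $s\in[0,1]$, write
$$\ln\frac{q(s\mathbf v)}{q(\mathbf 0)}=sx-\psi(s),\qquad x:=D\ln q(\mathbf 0)[\mathbf v].$$
The left side and $x$ lie in $[-1,1]$. By log-concavity, $0\le\psi(s)\le\psi(1)\le2$. Using $0\le e^u-1-u\le u^2$ for $|u|\le1$, we obtain
$$\frac{|r(s\mathbf v)|}{q(\mathbf 0)}\le2x^2+5\psi(1),\qquad\frac{r(\mathbf v)}{q(\mathbf 0)}\le x^2-\frac{\psi(1)}e .$$
Eliminating $\psi(1)$ bounds the absolute remainder in terms of the signed one:
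$$|r(s\mathbf v)|\le14\big(2q(\mathbf 0)x^2-r(\mathbf v)\big).$$

We apply this with $\mathbf v=\varepsilon\boldsymbol\eta$, where $\boldsymbol\eta$ is $\boldsymbol\zeta_k$ or $\boldsymbol\gamma_k$. There are two exceptional cases. On $\mathcal B_k$, we use $|r(s\varepsilon\boldsymbol\eta)|\le1+\|\boldsymbol\eta\|$ and (1). Outside $\mathcal B_k$, if $q(\mathbf 0)<\nu^2$, then $|r(s\varepsilon\boldsymbol\eta)|\le C\nu^2$ by (R2) and (3). Since $\nu^2\le\bar p_k/(n-k)$, (4) gives
$$0\le\mathbb E_k\big[\|\boldsymbol\eta\|\,|r(s\varepsilon\boldsymbol\eta)|\big]\le14KL^2\left(\frac{CL\bar p_k}{n-k}-\mathbb E_kr(\varepsilon\boldsymbol\eta)\right). \tag{6}$$

The signed remainders are
$$-\mathbb E_kr(\varepsilon\boldsymbol\gamma_k)=q(\mathbf 0)-\mathbb E_kp(\mathbf y_{k-1}),$$
$$-\mathbb E_kr(\varepsilon\boldsymbol\zeta_k)=q(\mathbf 0)-\mathbb E_kp(\mathbf y_{k-1})+\mathbb E_k[p(\mathbf y_{k-1})-p(\mathbf y_k)].$$
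We use (5), take expectations, and sum (6) over all $k<n$. The last term above telescopes to at most $\mathbb Ep(\mathbf y_0)$. Thus the remainders contribute at most $C\varepsilon L^2\Theta$ in total.

We also note a consequence of (5) and of the nonnegativity of the right side of (6):
$$\mathbb E_k[p(\mathbf y_k)-p(\mathbf y_{k-1})]\le\frac{CL^4\bar p_k}{n-k}. \tag{7}$$

*Third, we treat the constant and linear terms of $q$.* The constant term contributes zero to $\mathbb E[I_k\mid\mathcal F_n]$ in both schemes. In the sampling scheme the linear terms cancel, because $\boldsymbol\zeta_k$ and $\boldsymbol\gamma_k$ have the same covariance. This finishes that case.

In the multiplier scheme, let $\mathbf u_k:=\mathbb E[\nabla q(\mathbf 0)\mid\mathcal F_{k-1}]$. The linear terms contribute the martingale differences
$$D_k:=\frac{\varepsilon^2}2\Big(\ell(\boldsymbol\xi_k)\,\mathbf u_k'\boldsymbol\xi_k-\mathbb E[\ell(\boldsymbol\xi_k)\,\mathbf u_k'\boldsymbol\xi_k\mid\mathcal F_{k-1}]\Big).$$
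Put $N_k:=\mathbb E[p(\mathbf y_k)\mid\mathcal F_k]$. By (4), (1) and the bound $|\mathbf u_k'\boldsymbol\xi_k|\le\|\boldsymbol\xi_k\|/\tau$,
$$\mathbb E[D_k^2\mid\mathcal F_{k-1}]\le\frac{C\varepsilon^2L^3(N_{k-1}+\nu)^2}{n-k}.$$
The inequality $\mathbb E|\sum D_k|\le C\,\mathbb E(\sum\mathbb E[D_k^2\mid\mathcal F_{k-1}])^{1/2}$ of Burkholder and Gundy (1970) bounds the contribution by $C\varepsilon L^2(\mathbb E\max_{k<n}N_k+\nu)$.

Let $A_k:=CL^4(N_{k-1}+\nu)/(n-k)$. By (7), $N_k+\mathbb E[\sum_{k<l<n}A_l\mid\mathcal F_k]$ is a nonnegative supermartingale, and its initial value is at most $C\Theta$. Therefore $\mathbb P\{\max_{k<n}N_k>s\}\le C\Theta/s$. Integrating over $s\in[\nu,1]$ gives $\mathbb E\max_{k<n}N_k\le CL\Theta$. QED

We now construct the smooth version of the maximizer.

**Lemma 11.** *There are a random smooth map $\boldsymbol\pi$ from $\mathbb R^m$ to the probability vectors on $\mathcal M^0$, and random numbers $u(i,j)=u(j,i)\ge b(i,j)$, with the following properties.*

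*(i) For each $i$, $\lambda_i:=\max_{j\ne i}u(i,j)/b(i,j)$ satisfies $\mathbb P\{\lambda_i>s\}\le128L/s$.*

*(ii) For $i\ne j$, $\pi_j(\mathbf y)\le\big[1+\exp\{(y_i-y_j)/(\tau u(i,j))\}\big]^{-1}$.*

*(iii) The derivative $D\boldsymbol\pi$ has the form required in Lemma 10. Each $\mathbf w_\beta$ is a multiple of some $\mathbf e_i-\mathbf e_j$, and $\pi_ip_\beta$ and $\pi_jp_\beta$ are also regular.*

*(iv) For a metric $\rho$, put $Q_\rho(\mathbf y):=\sum_j\pi_j(\mathbf y)\rho(j,i(\mathbf y))$. In the Kantorovich norm of $\rho$,*
$$\sum_\beta|\mathbf w_\beta|\le\frac{m^2\bar\rho}\tau,\qquad\sum_\beta|\mathbf w_\beta|\,p_\beta\le\frac{20L}\tau\,(Q_\rho+m\nu\bar\rho).$$

*Proof.* Let $\mathsf B(i,t)$ be the closed ball for the metric $b$. Lemma 3.1 of Mendel and Naor (2007) gives, for each $r>0$, a random partition into sets of diameter at most $r$ with the following property. For every $i$ and $0<t\le r/8$, the ball $\mathsf B(i,t)$ lies in one cell with probability at least
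$$\big(\sharp\mathsf B(i,r/8)/\sharp\mathsf B(i,r)\big)^{16t/r}.$$

Take such partitions for $r_l:=8^{-l}\bar b$, $l=1,\dots,N$, where $r_N$ is below the smallest positive distance. The cells of level $l$ are those of the common refinement of the first $l$ partitions, and the only cell of level $0$ is $\mathcal M^0$. The cells form a tree whose leaves are singletons. Let $c_l(i)$ be the cell of level $l$ containing $i$. If $l$ is the last level at which $i\ne j$ share a cell, call that cell $c(i,j)$ and put $u(i,j):=r_l$.

For $s\ge8$, the probability that $\mathsf B(i,r_l/s)$ is cut by the $l$-th partition for some $l$ is at most
$$\frac{16}s\sum_l\ln\frac{\sharp\mathsf B(i,r_l)}{\sharp\mathsf B(i,r_{l+1})}\le\frac{16L}s .$$
If no such ball is cut, then $\lambda_i\le8s$. This proves (i), which is trivial for $s<64$.

Put $\tau_l:=\tau r_l$ and $V_{\{i\}}:=y_i$ at the leaves. For a cell $c$ of level $l<N$ with children $c'$, define
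$$V_c:=\tau_l\ln\sum_{c'}e^{V_{c'}/\tau_l},\qquad\pi_{c'|c}:=e^{(V_{c'}-V_c)/\tau_l}.$$
Let $\pi_{i|c}$ be the product of these probabilities along the path from $c$ to $i$, and let $\pi_i:=\pi_{i|\mathcal M^0}$. Each $V_c$ is convex, with $DV_c[\mathbf v]=\sum_{j\in c}\pi_{j|c}v_j$.

We claim that a product of at most three functions $\pi_{i|c}$ is regular. For (R1), as in Daganzo and Kusnic (1993), we write
$$\ln\pi_{i|c_l(i)}=\frac{y_i-V_{c_l(i)}}{\tau_l}+\sum_{l<k<N}\Big(\frac1{\tau_k}-\frac1{\tau_{k-1}}\Big)(y_i-V_{c_k(i)}), \tag{8}$$
which is concave. For (R2), $\mathbf v$ varies by at most $r_l\|\mathbf v\|$ on a cell of level $l$. Thus
$$|D\ln\pi_{c'|c}[\mathbf v]|\le(1-\pi_{c'|c})\|\mathbf v\|/\tau\le\ln(1/\pi_{c'|c})\|\mathbf v\|/\tau,$$
and (R2) is preserved by products. For (R3), a nested logit model whose scales decrease down the tree is a random utility model (McFadden, 1978; Galichon, 2022). That is, there is a random vector $\mathbf Z$, not depending on $\mathbf y$, such that
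$$\pi_{i|c}(\mathbf y)=\mathbb P\{y_i+Z_i\ge y_j+Z_j\text{ for all }j\in c\}.$$
For products we use independent such vectors.

Put $\omega_0:=1/\tau_0$ and $\omega_l:=1/\tau_l-1/\tau_{l-1}$. Differentiating (8), and using $\pi_i\pi_{j|c}=\pi_j\pi_{i|c}$ for $i,j\in c$, we get
$$D\boldsymbol\pi[\mathbf v]=\sum_{i<j}\ \sum_{l:\,c_l(i)=c_l(j)}\pi_i\pi_{j|c_l(i)}\cdot\frac{v_i-v_j}{b(i,j)}\cdot\omega_l\,b(i,j)(\mathbf e_i-\mathbf e_j).$$
The three factors are $p_\beta$, $\ell_\beta$ and $\mathbf w_\beta$, which proves (iii). The formula also shows that $\pi_j$ decreases in every coordinate other than $y_j$. Sending all coordinates except $y_i$ and $y_j$ to $-\infty$ gives (ii).

For a given pair, the weights $\omega_l$ sum to $1/(\tau u(i,j))$. This gives the first bound in (iv). Together with $\pi_{j|c_l(i)}\le\pi_{j|c(i,j)}$ and the triangle inequality, it also gives
$$\sum_\beta|\mathbf w_\beta|p_\beta\le\frac1\tau\sum_i\rho(i,i(\mathbf y))\,\pi_i\sum_{j\ne i}\pi_{j|c(i,j)} .$$
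The inner sum equals $\sum_l(1-\pi_{c_{l+1}(i)|c_l(i)})$, which is at most $\ln(1/\pi_i)$. Finally, $x\ln(1/x)\le20L(x+\nu)$ on $[0,1]$. QED

The last lemma shows that close competitors of the winner tend to be close to it in the metric $d$. For $\eta>0$ and $i=i(\mathbf y)$, let $R(\mathbf y;\eta)$ be the largest $d(i,j)$ over all $j$ such that
$$\max\{y_i-y_j,\ \varepsilon L\,b(i,j)\}\le\eta\,d(i,j).$$

**Lemma 12.** *If $\bar bL^3\le\sigma\sqrt n$, then $\mathbb ER(\mathbf y_l;\eta)\le C\eta\sigma\sqrt L$ for all $l$ and $\eta$, in both schemes.*

*Proof.* Since $d\le\sqrt2b$, we have $R=0$ if $\eta<\varepsilon/2$. Otherwise put $k:=\lceil\eta^2/(c_1\varepsilon)^2\rceil$, where $c_1\le1$ is a small absolute constant. If $k>n$, the claim follows from $R\le\sigma$, so suppose that $k\le n$.

At least $n/2$ of the summands in $\mathbf y_l$ are of the same type, $\boldsymbol\zeta$ or $\boldsymbol\gamma$. Let $\mathbf s$ be the sum of $k$ new independent vectors of that type. Condition on $\mathbf y=\mathbf y_l$, put $i=i(\mathbf y)$, and let $j$ attain $R(\mathbf y;\eta)$.

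We have $kd(i,j)^2\ge L^2b(i,j)^2$, so (2) gives $\mathbb E(s_j-s_i)^4\le Ck^2d(i,j)^4$. For $c_1$ small enough, Hölder's inequality then gives
$$\mathbb E|s_j-s_i|\ge4c_1\sqrt k\,d(i,j)\ge4\eta\, d(i,j)/\varepsilon.$$
Moreover,
$$\max(\mathbf y+\varepsilon\mathbf s)-\max\mathbf y-\varepsilon s_i\ge\varepsilon(s_j-s_i)^+-(y_i-y_j).$$
Taking expectations,
$$\eta\,\mathbb ER(\mathbf y_l;\eta)\le\mathbb E\max(\mathbf y_l+\varepsilon\mathbf s)-\mathbb E\max\mathbf y_l\le\varepsilon\,\mathbb Es_{i^+},\qquad i^+:=i(\mathbf y_l+\varepsilon\mathbf s).$$

Let $\mathbf t$ be the sum of all old and new vectors of the chosen type. These vectors are exchangeable, and $i^+$ is a symmetric function of them. Hence $\mathbb Es_{i^+}\le(2k/n)\,\mathbb E\max_i(t_i-t_1)$.

By Lemma 8 of Chernozhukov *et al.* (2015), the expected maximum of $m$ sums of independent centered terms is at most $C(v\sqrt{\ln m}+M\ln m)$. Here $v$ is the largest standard deviation of the sums and $M$ is the $L^2$ norm of the largest absolute term. Thus
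$$\varepsilon\,\mathbb E\max_i(t_i-t_1)\le C(\sigma\sqrt L+\varepsilon\bar bL^3)\le C\sigma\sqrt L.$$
Since $k/n\le C\eta^2$, the claim follows. QED

*Proof of Theorem 1.* We work in both schemes, as this is needed for Theorem 5. Take the tree of Lemma 11 independent of all other variables, and fix it for the moment. The $W_\rho$ distance between $\boldsymbol\pi(\mathbf y)$ and the point mass at $i(\mathbf y)$ is $Q_\rho(\mathbf y)$. Let $\mathsf P_n$ be the law of $i(\mathbf y_n)$ given $\mathcal F_n$. Lemma 10, applied to $h=\boldsymbol\pi-\mathbf e_1$, and Lemma 11 give
$$\mathbb EW_\rho(\mathsf P_n,\mathsf G(\boldsymbol\Sigma))\le\mathbb EQ_\rho(\mathbf y_n)+C\,\overline{\mathbb E}Q_\rho+Cm^2\nu\bar\rho . \tag{9}$$

Now let $\rho$ be the discrete metric, so that $Q:=Q_\rho=1-\pi_{i(\mathbf y)}$. Put $h:=1-\sum_j\pi_j^2$. Clearly $h\le2Q$. Also $h\ge1-\max_j\pi_j$, and by Lemma 11 (ii) only $\pi_{i(\mathbf y)}$ can exceed $1/2$. Hence $Q\le2h$.

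By Lemma 11 (iii), the derivative $Dh=-2\boldsymbol\pi'D\boldsymbol\pi$ has the form required in Lemma 10. The corresponding sums are at most four times those in Lemma 11 (iv). Therefore
$$\max_k\mathbb EQ(\mathbf y_k)\le4\,\mathbb EQ(\mathbf y_0)+\frac C{C_0}\Big(\max_k\mathbb EQ(\mathbf y_k)+m^2\nu\Big).$$
For $C_0$ large, this yields
$$\max_k\mathbb EQ(\mathbf y_k)\le8\,\mathbb EQ(\mathbf y_0)+m^2\nu . \tag{10}$$

By Lemma 11 (ii), with $i=i(\mathbf y)$,
$$\pi_j(\mathbf y)\le\nu\quad\text{unless}\quad y_i-y_j<20L\tau\lambda_i\,b(i,j). \tag{11}$$
So $Q(\mathbf y_0)\le m\nu$ unless $\Delta<20L\tau\lambda_{i(\mathbf y_0)}$. We now average over the tree, conditionally on $\mathbf y_0$. By Lemma 11 (i),
$$\mathbb EQ(\mathbf y_0)\le\mathbb E\min\{1,CL^2\tau/\Delta\}+m\nu.$$
The claim follows from (9) and (10). QED

*Proof of Theorem 2.* We again work in both schemes. Since $W_d\le\sigma$, we may assume that the asserted bound is below $\sigma$. Then Lemma 12 applies. With $i=i(\mathbf y)$, define
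$$S(\mathbf y):=\max\{d(i,j):y_i-y_j\le20L\tau\lambda_i\,b(i,j)\}.$$
By (11), $Q_d\le S+m\nu\sigma$. The term $m^2\nu\sigma$ is dominated by both asserted bounds. By (9), it suffices to bound $\mathbb ES(\mathbf y_l)$ for every $l$, with the expectation including the tree.

(i) Here $S(\mathbf y)\le R(\mathbf y;20L\tau B\lambda_i)$. Given $\mathbf y_l$, the variable $\lambda_i$ is stochastically dominated by an independent variable $\lambda$ with $\mathbb P\{\lambda>s\}=\min\{1,128L/s\}$. The function $R$ is nondecreasing in $\eta$ and at most $\sigma$. Lemma 12 gives
$$\mathbb ES(\mathbf y_l)\le\sigma\,\mathbb E\min\{1,CL^{3/2}\tau B\lambda\}\le C\sigma B\tau L^{7/2}\le CB\sigma L^{13}\varepsilon .$$

(ii) Here the cells of level one are singletons, so $\lambda_i=1$. Put $\delta:=20L\tau\bar b$. For every $s>0$, we have $S(\mathbf y)\le s+R(\mathbf y;\delta/s)$. With $s=(\delta\sigma\sqrt L)^{1/2}$, Lemma 12 gives
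$$\mathbb ES(\mathbf y_l)\le Cs\le C(\bar b\sigma)^{1/2}L^6n^{-1/4}.$$
QED

*Proof of Theorem 5.* In the multiplier scheme, the two preceding proofs bound the expected distances between $\mathsf P_n$ and $\mathsf G(\boldsymbol\Sigma)$. Only the centering of the data remains.

Let $\bar{\boldsymbol\xi}$ be the mean of the $\boldsymbol\xi_j$, and put $\widehat{\mathbf y}:=\mathbf y_n-(\varepsilon\sum_j\theta_j)\bar{\boldsymbol\xi}$. Given the data, $\widehat{\mathbf y}\sim\mathcal N(\mathbf a,\widehat{\boldsymbol\Sigma}_0)$, so $i(\widehat{\mathbf y})$ has conditional law $\mathsf G(\widehat{\boldsymbol\Sigma}_0)$. By Bernstein's inequality, $\|\widehat{\mathbf y}-\mathbf y_n\|\le C\varepsilon L^{3/2}\le\tau$ with probability at least $1-\nu$.

On this event, put $\mathbf y=\mathbf y_n$, $i=i(\mathbf y)$ and $j=i(\widehat{\mathbf y})$. Then $y_i-y_j\le\tau b(i,j)$, which implies $d(i,j)\le S(\mathbf y_n)$. If $j\ne i$, Lemma 11 (ii) also gives $\pi_i\le(1+e^{-1})^{-1}$, so that $Q(\mathbf y_n)\ge1/4$.

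The additional errors are thus at most $\mathbb ES(\mathbf y_n)+\sigma\nu$ in $W_d$ and $4\,\mathbb EQ(\mathbf y_n)+\nu$ in $\mathrm{TV}$. Both were bounded above. QED

*Proof of Theorem 7.* We use the sampling scheme, and may assume that $BL^{11}\varepsilon$ is below a small constant depending on $\alpha$. Define
$$s_i(\mathbf y):=\min_{j\ne i}\frac{y_i-y_j}{d(i,j)},\qquad I:=\{i:\mathcal M^\star\ne\{i\}\},\qquad s:=\max_{i\in I}s_i .$$
By (2) and Bernstein's inequality, in its one-sided form for the nonnegative squared differences, $\widehat d\ge(1-CBL^2\varepsilon)d$ for all pairs with probability at least $1-\nu$. On this event, $\mathcal M^\star\not\subseteq\mathcal C$ implies
$$s(\mathbf y_n)\ge z_1:=z_\alpha(1-CBL^2\varepsilon).$$

First, we study $\Gamma(z):=\mathbb P\{s(\mathbf y_0)\ge z\}$ for $z>0$. Write $\mathbf y_0=\mathbf a+\boldsymbol\Sigma^{1/2}\mathbf g$. As a function of $\mathbf g$, $s_i$ is a minimum of affine functions with unit gradients. Let $A_i(z):=\{s_i\ge z\}$. The sets $A_i(0)$ overlap only in null sets.

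For $i\in I$, choose $j\ne i$ with $a_j\ge a_i$, and consider the lines parallel to the gradient of $(y_i-y_j)/d(i,j)$. On such a line, $A_i(z)$ is empty or an interval $[x,x']$ with $z\le x\le x'\le\infty$. In the latter case $A_i(0)$ contains $[x-z,x']$. The ratio of the Gaussian measures of these intervals is at most $\bar\Phi(x)/\bar\Phi(x-z)\le2\bar\Phi(z)$. Summing over $i$ recovers the known Gaussian bound $\Gamma(z)\le2\bar\Phi(z)$.

By the coarea formula, $\Gamma$ is absolutely continuous, and $-\Gamma'(z)$ is the total Gaussian area of the facets of the sets $A_i(z)$, $i\in I$. Facets whose hyperplanes are farther than $2\sqrt L$ from the origin contribute at most $m^2e^{-2L}\le1$. On each other facet, following Nazarov (2003), erect the outward prism of height $\kappa:=\min\{z,L^{-1/2}\}$. Its measure is at least $c\kappa$ times the area of the facet. The prisms lie in the corresponding sets $A_i(0)$ and have disjoint interiors. Hence $-\Gamma'(z)\le C(1/z+\sqrt L)$.

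Second, we transfer the bound to $\mathbf y_n$. Put $\omega:=2B\tau$ and
$$p_i^z(\mathbf y):=\Big[1+\sum_{j\ne i}\exp\Big\{\frac1\omega\Big(z-\frac{y_i-y_j}{d(i,j)}\Big)\Big\}\Big]^{-1},\qquad h^z:=\sum_{i\in I}p_i^z .$$
At most one $s_i$ is positive. So, for $z>20L\omega$,
$$1\{s\ge z+20L\omega\}-m\nu\le h^z\le1\{s\ge z-20L\omega\}+m\nu . \tag{12}$$

The function $p_i^z$ is a choice probability in a multinomial logit model. Call the other choice probabilities $p_{ij}^z$. The products $p_i^zp_{ij}^z$ are regular, by the argument in Lemma 11, and
$$Dh^z[\mathbf v]=\frac1{2\tau}\sum_{i\in I}\sum_{j\ne i}p_i^zp_{ij}^z\,\frac{v_i-v_j}{b(i,j)} .$$
Since $p_i^z$ is a logistic function of $z$ with scale $\omega$,
$$\sum_{i\in I}\sum_{j\ne i}p_i^zp_{ij}^z=\sum_{i\in I}p_i^z(1-p_i^z)\le C(h^{z-\omega}-h^{z+\omega}).$$

Let $\mathcal E(z):=\max_k|\mathbb Eh^z(\mathbf y_k)-\mathbb Eh^z(\mathbf y_0)|$. For $C_0$ large and $z\ge z_\alpha/2$, Lemma 10, (12) and the bound on $\Gamma'$ give
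$$\mathcal E(z)\le C_\alpha L^{3/2}\omega+\tfrac14\big(\mathcal E(z-\omega)+\mathcal E(z+\omega)\big).$$
We start at $z=z_1-20L\omega$ and iterate $\lceil\log_2n\rceil$ times. All arguments stay above $z_\alpha/2$, where $\mathcal E\le2$. Thus $\mathcal E(z)\le C_\alpha L^{3/2}\omega$. By (12),
$$\mathbb P\{s(\mathbf y_n)\ge z_1\}\le2\bar\Phi(z_1-40L\omega)+C_\alpha L^{3/2}\omega\le\alpha+C_\alpha BL^{11}\varepsilon .$$
QED

*Proof of Proposition 8.* (i) Write $\delta=(2k+1)\varepsilon$. The solution is the grid point nearest to $\varepsilon T$, where $T:=\sum_jU_j$ is even. In the Gaussian problem, $\varepsilon T$ is replaced by a standard normal variable.

The local limit theorem gives $\mathbb P\{T=t\}=\int_{\varepsilon(t-1)}^{\varepsilon(t+1)}\phi+O(\varepsilon^3)$, uniformly in even $t$. An interior cell of the grid contains $2k+1$ consecutive multiples of $\varepsilon$. Up to $O(\varepsilon^2)$, its probability is therefore the Gaussian measure of the cell either lengthened or shortened by $\varepsilon/2$ at both ends.

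Each of the at least $c/\delta$ interior cells thus contributes at least $c\varepsilon$ to the total variation distance. The Wasserstein bound follows from $W_d\ge\delta\,\mathrm{TV}$.

Finally, $\Delta$ is a constant multiple of the distance from the normal variable to the nearest cell boundary. So $\mathbb P\{\Delta\le x\}\le Cx/\delta$, and integration gives the last claim.

(ii) We have
$$\sqrt n\,\widehat\mu_v=v^2/2-vG+\delta^2Z\,1\{v/\delta\text{ is odd}\},$$
where $G$ is standard normal and independent of $Z:=\sum_jV_j-1/2$. Fix $Z$ and stay away from the ends of the grid. The minimizer is then within $2\delta$ of $G$. It is odd on a fraction $\psi(Z):=\min\{1,(1/2-Z)^+\}$ of each period of length $2\delta$. Hence
$$\mathbb P\{\text{the minimizer is odd and lies in }[-\tfrac12,\tfrac12]\}=\mathbb E\psi(Z)\,\mathbb P\{|G|\le\tfrac12\}+O(\delta).$$

Here $\mathbb E\psi(Z)=(1-1/(2n))^n\to e^{-1/2}$. In the Gaussian problem the same formula holds with $Z$ symmetric, so that $\mathbb E\psi(Z)=1/2$. Therefore $\mathrm{TV}\ge c$ and $W_d\ge c\delta$. QED
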